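\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bias}{\mathbf{Bias}}
\newcommand{\Var}{\mathbf{Variance}}
\newcommand{\Risk}{\mathbf{Risk}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Bias and Variance of a Two-Layer Linear Network\\ by Removing One Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Yu, You, Steinhardt and Ma computed the limiting bias and variance of a
two-layer linear network with a random first layer, using the Marchenko--Pastur
law and the combinatorics of non-crossing partitions. We give a short,
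self-contained proof that needs neither. Removing one hidden neuron gives a
vector identity. Its inner product with the neuron's weights determines the
bias, and its squared length determines the risk. The proof covers every width
ratio and every positive penalty at once, and it gives a rate of convergence.
It also corrects the statement: the variance formula printed for narrow networks
is false, while the one printed for wide networks holds at all widths. Finally,
we deduce that the variance is unimodal for every positive penalty.
\end{abstract}

\section{Introduction}

The bias-variance decomposition separates the error of the average predictor
from the fluctuations around it. \citet{yang} measured both terms for neural
networks of growing width, and found a \emph{decreasing} bias and a
\emph{unimodal} variance. Their main theorem supports this finding with exact
limits for a two-layer linear network whose first layer is Gaussian and whose
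second layer is fitted by ridge regression.

Their proof has three parts. The training data are eliminated using
spectral-norm concentration and the limit of the largest Wishart eigenvalue. The
risk is then evaluated as an integral against the Marchenko--Pastur law
\citep{mp}, in two cases. The bias is found separately, from a Neumann series,
the matrix moments of the Wishart distribution, and the generating function of
the Narayana numbers.

Later treatments are more general and use more machinery. \citet{adlam} obtain
a finer decomposition, of which they describe this result as a special case, by
operator-valued free probability. \citet{lin} treat an orthogonal first layer
through deterministic equivalents for Haar matrices. \citet{rocks} and
\citet{atanasov} study linear random features by the cavity method and by the
$S$-transform. The shortest route we can assemble from earlier work is the
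following. Use symmetry to reduce the bias to a resolvent trace
\citep[compare][]{jacot}. Find that trace by the short proof of the
Marchenko--Pastur theorem in \citet{yaskov}, which combines a rank-one update
with martingale concentration. Then obtain the risk by differentiating in the
penalty, after justifying the exchange of limit and derivative
\citep[as in][]{dobriban}. The training data must still be eliminated.

We keep the symmetry and the rank-one update, and show that the other tools can
be dropped. Specifically, the problem reduces to the two random numbers
$u=\frac1d\tr R$ and $v=\frac1d\tr R^2$, where $R$ is the residual matrix of
the network at infinite sample size. Removing one neuron gives
\[
  1-u\approx\frac{\gamma u}{\lambda_0+u},
  \qquad
  u-v\approx\frac{\gamma\lambda_0\,v}{(\lambda_0+u)^2},
\]
where $\gamma$ is the width ratio and $\lambda_0$ is the penalty. The first
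equation is monotone in $u$, so it determines $u$ with no prior knowledge that
$u$ concentrates. The second is linear in $v$. The training data are eliminated
by an exact identity, for which the entrywise variances of the sample covariance
suffice. Table~\ref{tab} compares the ingredients.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{1.3cm}p{7cm}p{6.2cm}}
\toprule
Step & \citet{yang} & This paper\\
\midrule
Data & Perturbation expansion, spectral-norm concentration, limit of the largest
eigenvalue & Exact identity, entrywise variances, a crude union bound\\[2pt]
Bias & Neumann series, Wishart matrix moments, Narayana generating function &
Symmetry, inner product in \eqref{eq:key}\\[2pt]
Risk & Marchenko--Pastur law, an explicit integral, two cases &
Squared length in \eqref{eq:key}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Everything in the last column is proved
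below.}
\label{tab}
\end{table}

The individual devices are not new. Summing rank-one updates is the classical
method of \citet{silverstein}, also used by \citet{yaskov}. \citet{jacot} use a
fixed-point argument at a real penalty to locate a random trace, and
\citet{bach} gives much more general formulas for traces with two resolvents.
Our contribution is to reduce the whole theorem to the simplest instance of
these devices, with no appeal to any random matrix limit theorem.

\paragraph{A Correction.}
We prove the bias formula of \citet[Theorem 1]{yang} for all $\gamma$, and their
variance formula for $\gamma\ge1$, exactly as stated and under the same
assumptions. For $\gamma<1$ the printed variance formula is false. We prove the
correct one, and give a counterexample to the printed one in
\S\ref{sec:correction}.

\paragraph{Further Implications.}
The proof expresses the variance as a rational function of the bias. From this
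form we read off unimodality for every $\lambda_0>0$, which \citet{yang} derive
to first order as $\lambda_0\to0$. Related unimodality results for an orthogonal
first layer are due to \citet{lin}.

\section{Preliminaries}

We write $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and spectral norms,
and $\tau(A)=\frac1d\tr A$ for a $d\times d$ matrix $A$.

\subsection{Bias Variance Decomposition}

Let $x\sim\mathcal N(0,I_d/d)$ and $\theta\sim\mathcal N(0,I_d)$ be independent.
Suppose that $x^\top\theta$ is predicted by $f(x)=x^\top(I-N)\theta$, where the
random \emph{residual matrix} $N$ is independent of $(x,\theta)$. Define
\[
  \Bias^2=\E_{x,\theta}\big[\E_Nf(x)-x^\top\theta\big]^2,
  \qquad
  \Var=\E_{x,\theta}\operatorname{Var}_N f(x).
\]
Their sum is the mean squared error, denoted by $\Risk$. Since
$\E(x^\top A\theta)^2=\frac1d\|A\|_F^2$ for every fixed $A$,
\begin{equation}\label{eq:bv}
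  \Bias^2=\tfrac1d\|\E N\|_F^2,\qquad \Risk=\tfrac1d\E\|N\|_F^2 .
\end{equation}

\subsection{Gaussian Estimates}

Let $w\in\R^d$, $X\in\R^{d\times n}$ and $W\in\R^{p\times d}$ have independent
$\mathcal N(0,1/d)$ entries, and put $S=\frac dnXX^\top$. We use three textbook
facts:
\begin{align}
  \E\,|w^\top Aw-\tau(A)|&\le\sqrt{2/d}
     \qquad\text{for fixed symmetric }0\preceq A\preceq I,\label{eq:g1}\\
  \E\|S-I\|_F^2&=d(d+1)/n,\label{eq:g2}\\
  \E\|W\|_\op^4&\le128\cdot9^{1+p/d}.\label{eq:g3}
\end{align}
For \eqref{eq:g1}, diagonalizing $A$ shows that $w^\top Aw$ has mean $\tau(A)$
and variance $2\tr(A^2)/d^2\le2/d$. For \eqref{eq:g2}, the entries of $S-I$ are
centered, with variance $2/n$ on the diagonal and $1/n$ off it.

For \eqref{eq:g3} we recall the usual net argument \citep[\S4.4]{vershynin}. By
comparing volumes, the unit spheres of $\R^p$ and $\R^d$ have $\frac14$-nets of
sizes at most $9^p$ and $9^d$. Approximating the top singular vectors gives net
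points $a,c$ with $a^\top Wc\ge\frac12\|W\|_\op$. For each fixed pair,
$a^\top Wc\sim\mathcal N(0,1/d)$, so
$\mathbb P(\|W\|_\op>t)\le9^{p+d}e^{-dt^2/8}$. A probability is at most its
$d$-th root, so this one is at most $9^{1+p/d}e^{-t^2/8}$. Integrating against
$4t^3\,dt$ gives \eqref{eq:g3}.

\section{The Two-Layer Linear Model}\label{sec:model}

\subsection{Model Assumptions}

The model is that of \citet[\S5]{yang}. Take $X$, $W$, $\theta$ and the test
point $x$ as above, all independent. The columns of $X$ are the training inputs,
and the labels are $y=X^\top\theta$. The rows $w_1^\top,\dots,w_p^\top$ of $W$
are the weights of the hidden neurons. The network outputs
$f(x)=(Wx)^\top\beta$, where $\beta$ minimizes
$\|(WX)^\top\beta-y\|_2^2+\lambda\|\beta\|_2^2$.

For $\lambda=\frac nd\lambda_0$, the normal equations read
$(WSW^\top+\lambda_0I)\beta=WS\theta$. The residual matrix is therefore
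\begin{equation}\label{eq:N}
  N=I-PS,\qquad\text{where}\quad P=W^\top(WSW^\top+\lambda_0I)^{-1}W .
\end{equation}
The bias and variance are taken over both $X$ and $W$.

\subsection{Bias-Variance Analysis}

\begin{assumption}\label{ass}
As $d\to\infty$, the width $p=p(d)$ and the sample size $n=n(d)$ satisfy
$p/d\to\gamma\in(0,\infty)$ and $n/d\to\infty$.
\end{assumption}

In the notation of \citet{yang}, let
\begin{align*}
  \Phi_1(\lambda_0,\gamma)&=\lambda_0(\gamma+1)+(\gamma-1)^2,\\
  \Phi_2(\lambda_0,\gamma)&=\sqrt{(\lambda_0+1)^2+2(\lambda_0-1)\gamma+\gamma^2},\\
  \Phi_3(\lambda_0,\gamma)&=\Phi_2(\lambda_0,\gamma)-\lambda_0-\gamma+1 .
\end{align*}
We omit the arguments when they are $(\lambda_0,\gamma)$.

\begin{theorem}[Yang et al., with the case $\gamma<1$ corrected]\label{thm}
Fix $\lambda_0>0$ and let $\lambda=\frac nd\lambda_0$. Under
Assumption~\ref{ass}, for every $\gamma>0$,
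\[
  \lim_{d\to\infty}\Bias^2=\frac14\Phi_3^2,
  \qquad
  \lim_{d\to\infty}\Var=\frac{\Phi_1}{2\Phi_2}-\frac{\gamma-1}2-\frac14\Phi_3^2 .
\]
In both limits the error is $O\big(d^{-1/2}+|p/d-\gamma|+\sqrt{d/n}\big)$.
\end{theorem}

Appendix~\ref{app} contains the proofs of the theorem and of the next two
corollaries. Put $b=\Phi_3/2$.

\begin{corollary}[Monotonicity of Bias]\label{cor:bias}
For every $\lambda_0>0$, the limiting squared bias $b^2$ decreases strictly from
$1$ to $0$ as $\gamma$ runs over $(0,\infty)$.
\end{corollary}

\begin{corollary}[Unimodality of Variance]\label{cor:var}
For every $\lambda_0>0$,
\begin{equation}\label{eq:V}
  \lim_{d\to\infty}\Var=\frac{b^3(1-b)}{\lambda_0+b^2}.
\end{equation}
This limit increases strictly for $\gamma<\gamma_*$ and decreases strictly for
$\gamma>\gamma_*$. Here $\gamma_*=(1-b_*)(1+\lambda_0/b_*)$, and $b_*$ is the
unique root in $(\frac12,\frac34)$ of $b^2(2b-1)=\lambda_0(3-4b)$.
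\end{corollary}

As $\lambda_0\to0$, the cubic gives $b_*=\frac12+2\lambda_0+O(\lambda_0^2)$. This
recovers the peak $\gamma_*=\frac12-\lambda_0+O(\lambda_0^2)$ found by
\citet{yang}. As $\lambda_0\to\infty$, it gives $b_*\to\frac34$ and
$\gamma_*\sim\lambda_0/3$.

\subsection{The Printed Formula for Narrow Networks}\label{sec:correction}

Let $r(\lambda_0,\gamma)=\frac{\Phi_1}{2\Phi_2}-\frac{\gamma-1}2$ be the limiting
risk in Theorem~\ref{thm}. For $\gamma\le1$, the bias and variance printed in
the arXiv text of \citet[Theorem 1]{yang} add up instead to
\begin{equation}\label{eq:printed}
  \frac{\Phi_1(\lambda_0,1/\gamma)}{2\Phi_2(\lambda_0,1/\gamma)}
  -\frac{(1-\gamma)(1-2\gamma)}{2\gamma}
  =1-\gamma+r(\lambda_0,1/\gamma).
\end{equation}
The two agree at $\gamma=1$. At $\gamma=\frac12$ and $\lambda_0=4$, however,
\eqref{eq:printed} equals $13/\sqrt{164}>1$. This is impossible:
Proposition~\ref{prop:gap} below approximates $N$ by a matrix between $0$ and
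$I$, so the limiting risk is at most $1$.

The discrepancy is a normalization slip in the case $d>p$ of their
Proposition~3. Passing from $W^\top W$ to $WW^\top$ changes the dimension from
$d$ to $p$, which rescales both the trace and the penalty. The correct relation
is
\[
  r(\lambda_0,\gamma)=1-\gamma+\gamma\,r(\lambda_0/\gamma,1/\gamma),
\]
as one checks from $\Phi_1(\lambda_0/\gamma,1/\gamma)=\Phi_1/\gamma^2$ and
$\Phi_2(\lambda_0/\gamma,1/\gamma)=\Phi_2/\gamma$. Once these two factors of
$\gamma$ are restored, their two cases become the single formula of
Theorem~\ref{thm}. By Corollaries~\ref{cor:bias} and~\ref{cor:var}, their
qualitative conclusions stand.

\section{Conclusion and Discussion}

The bias and variance of this model depend on two traces, and the effect of one
neuron determines both. The limiting spectrum never has to be identified. The
outcome is a single curve \eqref{eq:V} relating variance to bias, along which
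the network moves monotonically as it widens. The assumption $n/d\to\infty$
enters only when Proposition~\ref{prop:gap} is applied. When $n/d$ stays
bounded, the training data contribute to the limiting variance; that regime is
treated by \citet{adlam} and \citet{lin}.

\appendix
\section{Proofs of the Results in \S\ref{sec:model}}\label{app}

Like \citet{yang}, we first compare $N$ with its value at $S=I$. Put
\[
  K=W^\top W=\sum_{i=1}^pw_iw_i^\top,\qquad R=(I+K/\lambda_0)^{-1}.
\]
Then $0\preceq R\preceq I$ and $I-R=KR/\lambda_0$.

\begin{proposition}[Removing the Data]\label{prop:gap}
$\frac1d\E\|N-R\|_F^2=O(d/n)$.
\end{proposition}

\begin{proof}
Multiply $(WSW^\top+\lambda_0I)W=W(SK+\lambda_0I)$ on the left by
$W^\top(WSW^\top+\lambda_0I)^{-1}$. This gives $K=PSK+\lambda_0P$, that is,
$NK=\lambda_0P$. Hence
\[
  N-R=N(I-R)-(I-N)R=PR-PSR=P(I-S)R .
\]
Now $\|P\|_\op\le\|W\|_\op^2/\lambda_0$ and $\|R\|_\op\le1$. Since $W$ and $S$
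are independent, \eqref{eq:g2} and \eqref{eq:g3} give
\[
  \frac1d\E\|N-R\|_F^2\le\frac{\E\|W\|_\op^4}{\lambda_0^2}\cdot\frac{d+1}n=O(d/n).
  \qedhere
\]
\end{proof}

For $t\ge0$ let
\[
  h(t)=t+\frac{\gamma t}{\lambda_0+t},
  \qquad\text{so that}\qquad
  h'(t)=1+\frac{\gamma\lambda_0}{(\lambda_0+t)^2}\ge1 .
\]
Clearing the denominator gives
\begin{equation}\label{eq:quad}
  (\lambda_0+t)\big(h(t)-1\big)=t^2+(\lambda_0+\gamma-1)t-\lambda_0 .
\end{equation}
This quadratic has discriminant $\Phi_2^2$ and positive root $b=\Phi_3/2$. Thus
$h(b)=1$.

We write $Y\approx Z$ to mean $\E|Y-Z|=O(\varepsilon)$, where
$\varepsilon=d^{-1/2}+|p/d-\gamma|$. The implied constants do not depend on $d$
or on the neuron index $i$.

\begin{proposition}[Removing One Neuron]\label{prop:traces}
Let $u=\tau(R)$ and $v=\tau(R^2)$. Then $u\approx b$ and $v\approx b/h'(b)$.
\end{proposition}

\begin{proof}
Define $R_i$ like $R$, with the term $w_iw_i^\top$ left out of $K$. Set
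$q_i=w_i^\top R_iw_i\ge0$ and $s_i=w_i^\top R_i^2w_i$. The difference
$R_i-R=Rw_iw_i^\top R_i/\lambda_0$ has rank at most one, so $R_i^2-R^2$ has rank
at most two. Both differences lie between $-I$ and $I$, so their normalized
traces are at most $2/d$ in absolute value. Since $R_i$ is independent of $w_i$,
\eqref{eq:g1} gives
\begin{equation}\label{eq:qs}
  q_i\approx u,\qquad s_i\approx v .
\end{equation}

From $R^{-1}=R_i^{-1}+w_iw_i^\top/\lambda_0$ we get
$R^{-1}R_iw_i=(1+q_i/\lambda_0)w_i$, or
\begin{equation}\label{eq:key}
  Rw_i=\frac{\lambda_0}{\lambda_0+q_i}\,R_iw_i .
\end{equation}
Take traces in $I-R=KR/\lambda_0$ and $R-R^2=RKR/\lambda_0$, and substitute
\eqref{eq:key}:
\begin{align}
  1-u&=\frac1{\lambda_0d}\sum_{i=1}^pw_i^\top Rw_i
      =\frac1d\sum_{i=1}^p\frac{q_i}{\lambda_0+q_i},\label{eq:first}\\
  u-v&=\frac1{\lambda_0d}\sum_{i=1}^p\|Rw_i\|_2^2
      =\frac1d\sum_{i=1}^p\frac{\lambda_0s_i}{(\lambda_0+q_i)^2}.\label{eq:second}
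\end{align}

The function $t/(\lambda_0+t)$ is bounded and Lipschitz on $[0,\infty)$, so
\eqref{eq:qs} and \eqref{eq:first} give $h(u)\approx1$. Since $h'\ge1$, we have
$|u-b|\le|h(u)-1|$. Therefore $u\approx b$, and also $q_i\approx b$.

Next, because $0\le v\le1$,
\[
  \left|\frac{s_i}{(\lambda_0+q_i)^2}-\frac{v}{(\lambda_0+b)^2}\right|
  \le\frac{|s_i-v|}{\lambda_0^2}+\frac{2|q_i-b|}{\lambda_0^3}\approx0 .
\]
So \eqref{eq:second} gives $b-v\approx\gamma\lambda_0v/(\lambda_0+b)^2$, which is
$b\approx h'(b)\,v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
For every orthogonal $U$, the matrix $WU$ has the law of $W$, so
$U^\top(\E R)U=\E R$. Hence $\E R=(\E u)I$, and
\[
  \tfrac1d\|\E R\|_F^2=(\E u)^2,\qquad \tfrac1d\E\|R\|_F^2=\E v .
\]
Compare these with \eqref{eq:bv}. By the triangle and Jensen inequalities, both
$|\sqrt{\Bias^2}-\E u|$ and $|\sqrt{\Risk}-\sqrt{\E v}|$ are at most
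$(\frac1d\E\|N-R\|_F^2)^{1/2}$. As $u,v\in[0,1]$, the two propositions give
\[
  \Bias^2=b^2+O\big(\varepsilon+\sqrt{d/n}\big),\qquad
  \Risk=\frac b{h'(b)}+O\big(\varepsilon+\sqrt{d/n}\big).
\]
The derivative of \eqref{eq:quad} at $t=b$ is
$(\lambda_0+b)h'(b)=2b+\lambda_0+\gamma-1=\Phi_2$. Using first that $b$ is a
root of \eqref{eq:quad}, and then that $2b=\Phi_2-(\lambda_0+\gamma-1)$, we find
\begin{equation}\label{eq:r}
  \frac b{h'(b)}=\frac{b(\lambda_0+b)}{\Phi_2}
  =\frac{\lambda_0-(\gamma-1)b}{\Phi_2}
  =\frac{\Phi_1}{2\Phi_2}-\frac{\gamma-1}2 .
\end{equation}
Subtracting $b^2=\frac14\Phi_3^2$ gives the variance.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:bias} and~\ref{cor:var}]
The equation $h(b)=1$ says that $\gamma=(1-b)(1+\lambda_0/b)$. In particular
$0<b<1$. The right side is a strictly decreasing bijection from $(0,1)$ onto
$(0,\infty)$, which proves Corollary~\ref{cor:bias}.

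By \eqref{eq:quad}, $b\,\Phi_2=2b^2+(\lambda_0+\gamma-1)b=\lambda_0+b^2$. So by
\eqref{eq:r} the limiting variance is
\[
  V(b)=\frac{b^2(\lambda_0+b)}{\lambda_0+b^2}-b^2=\frac{b^3(1-b)}{\lambda_0+b^2},
  \qquad\text{and}\qquad
  V'(b)=\frac{b^2\big[\lambda_0(3-4b)-b^2(2b-1)\big]}{(\lambda_0+b^2)^2}.
\]
The bracket is positive on $(0,\frac12]$, strictly decreasing on $[\frac12,1)$,
and negative at $\frac34$. It therefore changes sign exactly once, at $b_*$.
Since $b$ is strictly decreasing in $\gamma$, Corollary~\ref{cor:var} follows.
\end{proof}

\end{document}
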